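\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\C}{\mathsf{C}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\title{The Query Complexity of Approximately\\ Quasiconcave Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximization, from function evaluations, of a bounded Borel function on a convex body in $\R^d$ that lies within a known uniform distance of some quasiconcave function. We show that the difficulty of this problem is determined by the distribution of the function's values. Fix this distribution and a target level whose upper level set has positive volume. We define an explicit sum $\C$ of volume ratios of upper level sets, and prove that the worst-case number of evaluations a randomized algorithm needs is at least of order $\C/\log(2\C)$ and at most of order $d^7\,\C\log^4(2d\C)$. The two bounds hold at the same distance from quasiconcavity, and the algorithm does not know the distribution. Its main component is a random walk that samples a possibly disconnected set from a uniform starting point, at a cost linear in the relative volume of any testable superset of its convex hull. We then consider a fixed quasiconcave reward in $[0,1]$ observed with independent sub-Gaussian noise. A second index $M$ of the value distribution decides, up to polynomial and logarithmic factors, the constant in square-root regret. Given a bound on $M$, regret $\widetilde O(d^{7/2}M^{5/2}\sqrt n)$ is attainable, and for $M>6$ regret of order $M\sqrt n$ is unavoidable at some horizon.
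\end{abstract}

\textbf{Keywords:} quasiconcave functions, upper level sets, query complexity, random walks, regret

\section{Introduction}

Quasiconcavity is often the only shape restriction that a decision maker can justify for an objective. Information about the objective usually comes from surveys or simulations, and so it is inexact. Inexact values need not be quasiconcave: they can have disconnected upper level sets and many local maxima. In this paper, we determine how many such values are needed to find a good decision.

Let $\Z\subset\R^d$ be a convex body, and let $F:\Z\to\R$ be a function that we can evaluate at points of our choice. We consider
\begin{equation}\label{prob:main}
\max_{z\in\Z}F(z),\qquad\text{where }\sup_{z\in\Z}|F(z)-f(z)|\le\eta/2\text{ for some unknown quasiconcave }f.
\end{equation}
No continuity or growth condition is imposed. Worst-case analysis over all such $F$ says little, because the indicator of a tiny ball is quasiconcave. The useful question is which instances are hard.

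Our answer depends only on the fraction $V(v)$ of the volume of $\Z$ on which $F\ge v$. Let $v_k$ be the largest level with $V(v_k)\ge2^{-k}$. Up to a polynomial in $d$ and logarithmic factors, the number of evaluations needed to reach the level $v_{m+1}>v_m$ is
\[
\sum_{k=0}^{m}2^k\,V(v_k-\eta).
\]
Each term is the cost of a blind search for the top $2^{-k}$ fraction among the points whose values are at most $\eta$ below it. Such searches are already unavoidable in one dimension. Our main result says that high dimension adds only a polynomial factor.

Our starting point is the work of \citet{wu2025}. They take a data sample as given, describe the upper level sets of its quasiconcave envelope, and solve the resulting robust problem by binary search. They propose two further directions that we take up here: ambiguity sets given by a ball, and low-regret algorithms that use only function evaluations. Problem~\eqref{prob:main} is the robust problem for a ball whose center is accessed through evaluations (Proposition~\ref{prop:ball}).

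Exact quasiconcave optimization is well understood. \citet{bertsimas2004} solve it in polynomial time by random walks, and \citet{scheinberg2026} work with exact comparisons. Pure adaptive search \citep{zabinsky1992} and nested sampling \citep{skilling2006} raise a threshold by sampling from successive upper level sets. The outer loop of our algorithm is of this type. Those schemes presuppose a sampler for the level sets, which is the main difficulty here.

The closest earlier work on inexact values is \citet{belloni2015}. They optimize to accuracy $\epsilon$ with $\widetilde O(d^{4.5})$ evaluations when $F$ is within $\epsilon/d$ of a \emph{concave} function. \citet{risteski2016} study how much error is tolerable in that setting. The analysis of \citet{belloni2015} uses log-concavity of $e^{f/T}$ at temperature $T$, which fails for quasiconcave $f$.

Provable samplers for nonconvex sets need geometric regularity of the set. Examples are star-shapedness \citep{chandrasekaran2010} and, most generally, a Poincar\'e inequality together with a volume growth condition \citep{vempala2026}. The upper level sets of $F$ need not satisfy these conditions.

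In the online setting, square-root regret with polynomial dependence on $d$ is known for concave rewards \citep{agarwal2013}, and \citet{bakhtiari2026} obtain $d^{3/2}\sqrt n$ even against an adversary. \citet{liang2014} combine random walks with sequential tests for noisy concave objectives. Beyond concavity, there are results for one-dimensional unimodal rewards \citep{yu2011} and for ridge functions \citep{rajaraman2024}. Rates for Lipschitz or smooth rewards also involve the size of near-optimal sets \citep{bubeck2011,wang2018}, but they are not polynomial in $d$ in general.

Our contributions are as follows.
\begin{itemize}
\item (Theory) For every distribution of values of a bounded function, every $\eta\ge0$, and every target level of positive volume, we determine the randomized query complexity of Problem~\eqref{prob:main} up to a factor $d^7$ and logarithms (Theorem~\ref{thm:main}). The lower bound is a worst case over all admissible functions with that distribution.
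\item (Computation) We sample from a Borel set $S$ using membership tests for $S$ and for a set $E\supset\conv S$. Given a uniform starting point and coordinates computed from a few samples, the cost is linear in $\vol E/\vol S$ and polynomial in $d$ (Theorem~\ref{thm:sample}). Neither set has to be connected.
\item (Online optimization) For a fixed quasiconcave reward with independent noise, we identify the value distributions that allow square-root regret with a constant polynomial in $d$ (Theorem~\ref{thm:regret}). This characterization is tight only up to a power.
\end{itemize}
For concave objectives, the specialized methods above have a better dependence on $d$.

Section~\ref{sec:prelim} collects definitions and the results we cite. Section~\ref{sec:problem} states the main theorem. Section~\ref{sec:upper} constructs the sampler, and Section~\ref{sec:median} builds the algorithm from it. Section~\ref{sec:online} treats regret, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

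\paragraph{Notation}
We write $\B=[-1,1]^d$, $[m]=\{1,\dots,m\}$, and $|\cdot|$ for the Euclidean norm. The uniform distribution on a set $S$ is $\pi_S$. The relation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$, and $\widetilde O$ also hides powers of $\log n$. The symbols $c_1,c_2,c_3$ denote sufficiently large absolute constants.

\section{Preliminaries}\label{sec:prelim}

\begin{assumption}\label{assu}
(a) $\Z$ is convex and compact with nonempty interior. We can test membership in $\Z$ and draw points from $\pi_\Z$.

(b) $F:\Z\to\R$ is a fixed bounded Borel function.
\end{assumption}

This assumption holds throughout. We count evaluations of $F$, and we work with exact real arithmetic.

\begin{definition}
A function is \emph{quasiconcave} if its upper level sets are convex. For $\eta\ge0$, $F$ is \emph{$\eta$-quasiconcave} if $\conv\{F\ge v\}\subset\{F\ge v-\eta\}$ for all $v\in\R$.
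\end{definition}

Let $\mathcal U$ be the ambiguity set of quasiconcave $f$ with $\sup|F-f|\le\eta/2$. Let $\psi_{\mathcal U}=\inf_{f\in\mathcal U}f$ be the worst-case objective.

\begin{proposition}\label{prop:ball}
$F$ is $\eta$-quasiconcave if and only if $\mathcal U\neq\emptyset$. In this case $\psi_{\mathcal U}\ge F-\eta/2$ and $\sup\psi_{\mathcal U}=\sup F-\eta/2$.
\end{proposition}

So an $\epsilon$-maximizer of $F$ is an $\epsilon$-optimal solution of the robust problem $\max_{z\in\Z}\psi_{\mathcal U}(z)$. We use three known results.

\begin{theorem}\label{thm:known}
(i) \citep{payne1960,bebendorf2003} Let $K\subset\R^d$ be convex with positive volume and diameter $D$. If $g\in C^1(\R^d)$ has mean $a$ on $K$, then $\|g-a\|_{L^2(K)}\le(D/\pi)\|\nabla g\|_{L^2(K)}$.

(ii) \citep{brenier1991,mccann1997} Let $\mu,\nu$ be compactly supported probability measures with densities at most $H$. There is a map $\Phi$ pushing $\mu$ to $\nu$ such that, for $X\sim\mu$ and every $s\in[0,1]$, the point $(1-s)X+s\Phi(X)$ has density at most $H$.

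(iii) \citep{awerbuch2008} Given finitely many points that affinely span $\R^d$, one can select in polynomial time $d+1$ affinely independent ones with respect to which all the points have barycentric coordinates in $[-2,2]$.
\end{theorem}

Part (ii) is McCann's displacement convexity of the integral of the $p$-th power of the density, in the limit $p\to\infty$.

\section{Maximization Problem}\label{sec:problem}

The \emph{profile} of $F$ is $V(v)=\pi_\Z(F\ge v)$. We also write $V^+(v)=\pi_\Z(F>v)$. For $s\in(0,1]$ let $q(s)=\max\{v:V(v)\ge s\}$, so that
\begin{equation}\label{eq:quantile}
q(s)\ge v\iff s\le V(v).
\end{equation}

\begin{definition}
Fix a target level $v^*$ with $V(v^*)>0$. Let $m$ be the number of integers $k\ge1$ with $2^{-k}>V(v^*)$. The \emph{search index} is
\[
\C=\sum_{k=0}^m w_k,\qquad w_k=2^kV(v_k-\eta),\qquad v_k=q(2^{-k}).
\]
Let $\mathsf N$ be the least $n$ for which some randomized algorithm has the following property. For every $\eta$-quasiconcave $F$ on $\Z$ with profile $V$, with probability at least $3/4$, one of its first $n$ evaluations is at least $v^*$.
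\end{definition}

Note that $1\le w_k\le2^k$, and that $\C$ does not depend on $\Z$ or $d$.

\begin{theorem}\label{thm:main}
For every $\Z$, every profile $V$ of a bounded function, every $\eta\ge0$, and every $v^*$ with $V(v^*)>0$,
\[
\frac{\C}{6\log_2(4\C)}\;\le\;\mathsf N\;\lesssim\;d^7\,\C\,\log^4(2d\C).
\]
The lower bound holds for algorithms that know $V$ and $v^*$. The upper bound is attained by an algorithm that knows only $\Z$, $\eta$, and its evaluation budget.
\end{theorem}

Consequently, a family of profiles and targets can be solved with a number of evaluations polynomial in $d$ exactly when $\C$ is polynomial in $d$. The instances in the lower bound depend on one coordinate only. They are discontinuous in general, so the lower bound need not hold within smaller classes such as monotone Lipschitz functions.

\begin{example}\label{ex:uniform}
If $\eta=0$ and $V$ is continuous, then $\C=m+1$, and the complexity is logarithmic in $1/V(v^*)$. Now suppose that the values of $F$ are uniform on $[0,1]$, so $F$ reports ranks. Let $\eta\le1$ and $v^*=1-\epsilon$ with $\epsilon\le1/2$. Then $w_k=\min\{2^k,1+\eta2^k\}$, and $\C$ is of order $\log(1/\epsilon)+\eta/\epsilon$. This holds whatever the shapes of the level sets are.
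\end{example}

\section{Upper Level Sets}\label{sec:upper}

We want to sample from $S=\{F\ge v\}$. This set can be arbitrarily irregular, but its convex hull lies in $E=\{F\ge v-\eta\}$, and we can test membership in both sets. We run a walk on a slight dilation of $E$ and record only its visits to $S$. The walk may mix very slowly on $E$, but we will show that the recorded chain mixes quickly on $S$.

\begin{definition}
Let $\rho=5d$. Affine coordinates are \emph{adapted} to $S$ if, in these coordinates, $\B\subset\conv S$ and $\pi_S(\rho\B)\ge1/2$.
\end{definition}

\begin{proposition}\label{prop:coord}
Let $S$ be a bounded Borel set of positive volume. From $\ell>d$ independent points with law $\pi_S$, one can compute in polynomial time coordinates that are adapted to $S$ with probability at least $1-(2\ell)^{d+1}2^{-\ell}$.
\end{proposition}

Adapted coordinates do not control all of $S$. A small piece of $S$ may lie very far away. We cannot discard it, because it may contain all the higher levels of $F$. To reach such pieces, our walk dilates as well as translates, in the spirit of the stretch move of \citet{goodman2010}.

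Let $\varphi(r)=d\cos^2(\pi dr/2)$ for $|r|\le1/d$, and $\varphi(r)=0$ otherwise. This is an even $C^1$ probability density. From a point $x$ we propose
\begin{equation}\label{eq:proposal}
Y=e^{2\alpha}x+e^\alpha\xi,\qquad(\alpha,\xi)\in\R\times\R^d\text{ with density }\;c\,e^{d\alpha}\varphi(\alpha)\prod_{i=1}^d\varphi(\xi_i),
\end{equation}
where $c\le1$ is the normalizing constant. The density of $Y$ is
\[
p(x,y)=c\int\varphi(\alpha)\prod_{i=1}^d\varphi(e^{-\alpha}y_i-e^\alpha x_i)\,d\alpha .
\]
The substitution $\alpha\mapsto-\alpha$ shows that $p(x,y)=p(y,x)$. Also $p\le d^d$. The walk moves to $Y$ if $Y\in E^+=e^{3/d}E$, and otherwise it stays at $x$.

The key estimate is a Poincar\'e inequality whose left side involves only $S$, and whose right side involves only its convex hull. Its constant is logarithmic in the volume ratio.

\begin{proposition}\label{prop:poincare}
Let $n\ge2d$. Let $S$ be a bounded Borel set with $0<\vol(\conv S)\le n\vol S$, in adapted coordinates. For every bounded Borel $h:\R^d\to\R$,
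\[
\min_{a\in\R}\int_S(h-a)^2\;\lesssim\;d^5\log^2n\int_{\conv S}\int_{\R^d}p(x,y)\,(h(y)-h(x))^2\,dy\,dx .
\]
\end{proposition}

Put $r=\lceil c_1d^6\log^3n\rceil$. For $x\in S$, the procedure $\textsc{Sample}(x)$ draws $j\sim\mathrm{Binomial}(r,1/2)$, runs the walk from $x$, and outputs its position at the $(j+1)$-th return to $S$.

\begin{theorem}\label{thm:sample}
Let $n\ge2d$. Let $S,E$ be bounded Borel sets with $\conv S\subset E$ and $0<\vol E\le n\vol S$, in coordinates adapted to $S$. Let $X\sim\pi_S$.

(i) The expected number of steps of $\textsc{Sample}(X)$ is at most $e^3(r+1)\vol E/\vol S$.

(ii) Let $\beta(x)$ be the total variation distance between $\pi_S$ and the law of $\textsc{Sample}(x)$. Then $\E\beta(X)\le n^{-2}$.
\end{theorem}

Watching a reversible chain on a subset cannot decrease its spectral gap. This observation is due to Aldous; see \citet[Chapter~13]{levin2017}. We use the harmonic extension argument behind it, with Proposition~\ref{prop:poincare} in place of a spectral gap for the whole walk.

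\section{Median Search}\label{sec:median}

The algorithm keeps a set $S$, a superset $E$ of its convex hull, adapted coordinates, and a current point in $S$. A \emph{draw} calls \textsc{Sample} at the current point and makes the output the new current point. Let $\ell$ be the least odd integer that is at least $c_2d\log n$.

For $S'\subset S$, the procedure $\textsc{Move}(S',E')$ draws until $\ell+1$ draws have fallen in $S'$. It computes new coordinates from the first $\ell$ of these by Proposition~\ref{prop:coord}, keeps the last as the current point, and replaces $(S,E)$ by $(S',E')$.

\begin{algorithm}[ht]
Initialization: $S=E=\Z$; obtain coordinates and a current point from $\ell+1$ independent points with law $\pi_\Z$\;
\Repeat{$\lfloor n/2\rfloor$ steps of the walk have been taken in total (interrupting the loop)}{
Make $\ell$ draws, and let $u$ be the median of their values\;
$\textsc{Move}(\{F\ge u\},\{F\ge u-\eta\})$\;
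$\textsc{Move}(\{F>u\},\{F\ge u-\eta\})$\;
}
\Return the evaluated point with the largest value.
\caption{Median search with budget $n$}\label{algo}
\end{algorithm}

Each step of the walk evaluates $F$ at the points $Y$ and $e^{-3/d}Y$, whenever they lie in $\Z$. These two values decide membership in $S$ and in $E^+$. Values are stored, so no point is evaluated twice. The second move takes the algorithm across any plateau at level $u$.

\begin{theorem}\label{thm:algo}
Let $F$ be $\eta$-quasiconcave and $V(v^*)>0$. If $n\ge2d$ and $n\ge c_3d^7\,\C\log^4n$, then with probability at least $3/4$ Algorithm~\ref{algo} returns $z$ with $F(z)\ge v^*$. It uses at most $n$ evaluations, and a number of other operations polynomial in $n$ and $d$.
\end{theorem}

This gives the upper bound in Theorem~\ref{thm:main}. The guarantee can also be expressed through the profile $V_f$ of an underlying quasiconcave function, and it extends to random errors.

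\begin{corollary}\label{cor:latent}
Let $f$ be bounded, Borel and quasiconcave, let $\delta>0$, and let $V_f(v^*)>0$. Suppose a query at $z$ returns a number within $\delta$ of $f(z)$. This number is either a fixed Borel function of $z$, or is drawn from a fixed Markov kernel at $z$ independently of the past. Put
\[
W=\sup_{v\le v^*}\frac{V_f(v-5\delta)}{V_f(v)},\qquad\Lambda=1+\log_2\frac1{V_f(v^*)} .
\]
If $n\ge2d$ and $n\ge c_3d^7W\Lambda\log^4n$, then with probability at least $3/4$ Algorithm~\ref{algo} with $\eta=2\delta$ observes a value of at least $v^*-\delta$.
\end{corollary}

\begin{example}
We illustrate Corollary~\ref{cor:latent} on the composite objectives of \citet{wu2025}. Let $f=U\circ G$ take values in $[0,1]$, where $G:\Z\to\R^N$ is continuous and componentwise concave, and $U:\R^N\to\R$ is monotone and quasiconcave. Assume the nonsatiation condition $\mu s\le U(x+s\vec1)-U(x)\le Ls$ for all $x$ and $s\ge0$, with $\mu>0$. Put $\kappa=L/\mu$.

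Let $z^*$ be a maximizer with value $f^*$, let $0<g<g'$, and suppose $f(z)\ge f^*-g'$. Then $U\ge f^*-g$ at both $G(z)+\frac{g'-g}{\mu}\vec1$ and $G(z^*)-\frac gL\vec1$. The two shifts cancel when we give the first point the weight $\lambda=(1+\kappa(g'-g)/g)^{-1}$. Hence $f(\lambda z+(1-\lambda)z^*)\ge f^*-g$, and so $V_f(f^*-g')\le\lambda^{-d}V_f(f^*-g)$.

For $v^*=f^*-\epsilon$ with $\epsilon\in(0,1)$ and $\delta\le\epsilon/(5\kappa d)$, we obtain $W\le e$ and $\Lambda\le1+d\log_2(\kappa/\epsilon)$. Pair each queried outcome $G(z)$ with its observed value minus $\delta$. This is a valid sample of lower bounds, of size $\widetilde O(d^8\log(2\kappa/\epsilon))$. With probability at least $3/4$, the robust solution of \citet{wu2025} on this sample has true value at least $f^*-\epsilon-2\delta$.
\end{example}

\section{Online Optimization}\label{sec:online}

Now let $f:\Z\to[0,1]$ be Borel and quasiconcave, with profile $V$ and supremum $f^*>0$. We assume $V(v)>0$ for all $v<f^*$, which holds if $f$ is continuous. In round $i$ we choose $z_i$ and observe $f(z_i)$ plus noise. The noise is centered and $1$-sub-Gaussian, and it is drawn from a fixed Markov kernel at $z_i$ independently of the past. The regret is $\mathrm{Reg}_n=\E\sum_{i=1}^n(f^*-f(z_i))$.

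\begin{definition}
For $X\sim\pi_\Z$, let
\[
I(v)=\E\big[(f(X)-v)^2\,\big|\,f(X)\ge v\big],\qquad M(V)=\sup_{0\le v<f^*}\frac{f^*-v}{\sqrt{I(v)}}\in[1,\infty].
\]
\end{definition}

The index $M(V)$ is large when some upper level set is nearly flat in comparison with its gap to the optimum.

\begin{theorem}\label{thm:regret}
(i) Given the horizon $n\ge2$ and a finite $M\ge M(V)$, there is an algorithm with $\mathrm{Reg}_n=\widetilde O(d^{7/2}M^{5/2}\sqrt n)$.

(ii) Let $6\le M<M(V)$, and let the noise be standard Gaussian. There is a horizon $n$ at which every algorithm, even one that knows $V$, has $\mathrm{Reg}_n\ge M\sqrt n/16$ for some quasiconcave function on $\Z$ with profile $V$.
\end{theorem}

For example, uniformly distributed values give $M(V)=\sqrt3$. Every quasiconcave reward with this profile therefore admits regret $\widetilde O(d^{7/2}\sqrt n)$, even if it is discontinuous.

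\section{Conclusion}\label{sec:conclusion}

Up to a polynomial in the dimension and logarithmic factors, the worst-case cost of maximizing an approximately quasiconcave function is an explicit function of the distribution of its values. The upper bound rests on a sampler that uses the convex hull of a level set without ever computing it.

Several questions remain. We have not optimized the exponent of $d$. In the online setting, there is a gap between $M$ and $M^{5/2}$. Finally, our walk needs errors that are fixed in advance or independent, and we do not treat errors that adapt to past queries.

\newpage
\appendix
\numberwithin{equation}{section}

\section{Proofs for Section~\ref{sec:prelim}}

\subsection{Proof of Proposition~\ref{prop:ball}}

If $f\in\mathcal U$, then $\conv\{F\ge v\}\subset\{f\ge v-\eta/2\}\subset\{F\ge v-\eta\}$.

Conversely, let $F$ be $\eta$-quasiconcave, and define its envelope $\bar F(z)=\sup\{v:z\in\conv\{F\ge v\}\}$. This is the least quasiconcave majorant of $F$. It satisfies $F\le\bar F\le F+\eta$ and $\sup\bar F=\sup F$. Hence $\bar F-\eta/2\in\mathcal U$. Every $f\in\mathcal U$ is a quasiconcave majorant of $F-\eta/2$, so $\psi_{\mathcal U}=\bar F-\eta/2$. \qed

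\section{Proofs for Section~\ref{sec:problem}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:main}}

The upper bound follows from Theorem~\ref{thm:algo}. We prove the lower bound, which is trivial for $m=0$.

Let $t(z)=\pi_\Z(\{y:y_1\le z_1\})$. Under $\pi_\Z$ the variable $t$ is uniform on $[0,1]$, and the preimage of any interval under $t$ is convex. If $\sigma:[0,1]\to(0,1]$ preserves Lebesgue measure, then by Eq.~\eqref{eq:quantile} the function $F=q\circ\sigma\circ t$ satisfies
\begin{equation}\label{eq:rearr}
\{F\ge v\}=t^{-1}(\{\sigma\le V(v)\}).
\end{equation}
In particular it has profile $V$. We construct a random $\sigma$.

\emph{Step 1: scales.} Let $L=\lceil\log_2(2\C)\rceil$. Some residue class modulo $L$ in $[m]$, say $k_1<\dots<k_J$, has $\sum_jw_{k_j}\ge(\C-1)/L$. Put $b_0=1$, $b_j=2^{-k_j}$, and $M_j=\max\{2,\lfloor w_{k_j}\rfloor\}$. Then $M_j-1\ge w_{k_j}/3$. Also $M_jb_j\le b_{j-1}$, since $M_1\le2^{k_1}$ and $M_j\le2^L$.

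\emph{Step 2: construction.} Start with $I_0=(0,1]$. Given $I_{j-1}=(a,a+b_{j-1}]$, form the $M_j$ cells $(a+(i-1)b_j,\,a+ib_j]$ for $i\in[M_j]$. Label them by an independent uniform permutation of $[M_j]$, and let $I_j$ be the cell with label $1$.

On the cell with label $l\ge2$, let $\sigma$ be the translation onto $((l-1)b_j,lb_j]$. There is one exception. If $M_j=2$ and this cell lies to the left of $I_j$, we reflect it onto $[b_j,2b_j)$, so that $\sigma$ increases away from $I_j$. On the part of $I_{j-1}$ outside the cells, let $\sigma(x)=x-a$. Finally, translate $I_J$ onto $(0,b_J]$, and set $\sigma(0)=1$.

The map $\sigma$ preserves measure. The set $\{\sigma\le s\}$ is an interval unless $b_j<s<M_jb_j$ for some $j$ with $M_j\ge3$.

We check that $F$ is $\eta$-quasiconcave. By Eq.~\eqref{eq:rearr}, we need only consider levels $v$ with $b_j<V(v)<M_jb_j$ and $M_j\ge3$. For these, $v\le v_{k_j}$ and $M_jb_j\le V(v_{k_j}-\eta)$. The set $t^{-1}(\{\sigma\le M_jb_j\})$ is convex and contains $\{F\ge v\}$. On it, $F\ge v_{k_j}-\eta\ge v-\eta$, as required.

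Since $V(v^*)<b_J$ and $\sigma\ge b_J$ outside $I_J$, a point with $F(z)\ge v^*$ must have $t(z)\in I_J$.

\emph{Step 3: search.} Fix the random choices of the algorithm, and give it extra information as follows. The search is at level $j$ when $I_{j-1}$ has been revealed and $I_j$ has not. A query in an unopened cell of level $j$ opens the cell and reveals its label. If the label is not $1$, we count a miss. If it is $1$, we reveal the whole permutation at level $j$ and process the same query at level $j+1$. The revealed information determines every observed value. After the last query, we keep opening cells until $I_J$ is found.

At each level, the label $1$ is uniform among the unopened cells. So the numbers of misses $H_1,\dots,H_J$ are independent, and $H_j$ is uniform on $\{0,\dots,M_j-1\}$. Each query causes at most one miss, and a query in $I_J$ causes none. Success within $n$ queries therefore implies $\sum_jH_j\le n-1$.

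The law of $\sum_jH_j$ is symmetric about $\bar H=\sum_j(M_j-1)/2$. If $n-1<\bar H$, the average success probability is at most $1/2$. Hence
\[
\mathsf N\ge1+\bar H\ge1+\frac{\C-1}{6L}\ge\frac{\C}{6\log_2(4\C)}.\tag*{\qed}
\]

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Proof of Proposition~\ref{prop:coord}}

Almost surely, any $d+1$ of the points are affinely independent. Select $d+1$ points by Theorem~\ref{thm:known}(iii), and let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates. Use the coordinates $x_i=2d\lambda_i-1$ for $i\in[d]$. The cube $\B$ corresponds to $(\lambda_1,\dots,\lambda_d)\in[0,1/d]^d$, so it lies in the selected simplex and hence in $\conv S$. All $\ell$ points lie in $(4d+1)\B\subset\rho\B$.

The rest is the compression argument of \citet{littlestone1986}. Each ordered $(d+1)$-tuple of points defines a box $\rho\B$. The probability that this box has $\pi_S$-measure below $1/2$ and contains all the other points is at most $2^{-(\ell-d-1)}$. There are at most $\ell^{d+1}$ tuples. \qed

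\subsection{Proof of Proposition~\ref{prop:poincare}}

Put $K=\conv S$ and $K_0=K\cap\rho\B$. Then $\vol K_0\ge\vol S/2$.

\emph{Step 1: $S\subset R\B$ for $R=24\rho dn$.} Let $x\in S$ with $x\neq0$. For $0\le s\le1/(2d)$, the set $(1-s)K_0+sx$ lies in $K$ and has volume at least $\vol K_0/2\ge\vol S/4$. It is contained in $sx+\rho\B$. So these sets are disjoint when $s$ runs over the multiples of $3\rho/\|x\|_\infty$. There are at least $\|x\|_\infty/(6\rho d)$ of them, and $\vol K\le n\vol S$ gives the claim.

\emph{Step 2: an inequality for smooth functions.} Let $g\in C^1(\R^d)$, let $a$ be its mean on $K_0$, and put $\Gamma(x)=|x\cdot\nabla g(x)|+\rho\sqrt d\,|\nabla g(x)|$. We claim that
\begin{equation}\label{eq:hardy}
\|g-a\|_{L^2(S)}\le\sqrt2\,(2+\log(2R))\,\|\Gamma\|_{L^2(K)}.
\end{equation}
Let $X\sim\pi_S$, and let $\Phi$ push $\pi_S$ to $\pi_{K_0}$ as in Theorem~\ref{thm:known}(ii). For $s\ge0$ put $X_s=e^{-s}X+(1-e^{-s})\Phi(X)$. This point lies in $K$ and has density at most $2/\vol S$. Its velocity can be written in two ways:
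\[
\dot X_s=\Phi(X)-X_s=e^{-s}(\Phi(X)-X).
\]
Since $|\Phi(X)|\le\rho\sqrt d$ and $|\Phi(X)-X|\le2R\sqrt d$, these give
\[
\Big|\frac{d}{ds}g(X_s)\Big|\le\min\{1,2Re^{-s}\}\,\Gamma(X_s).
\]
Integrate over $s\ge0$ and use Minkowski's inequality and the density bound:
\[
\big(\E[g(X)-g(\Phi(X))]^2\big)^{1/2}\le(1+\log(2R))\,(2/\vol S)^{1/2}\,\|\Gamma\|_{L^2(K)}.
\]
The set $K_0$ is convex with diameter at most $2\rho\sqrt d$, so Theorem~\ref{thm:known}(i) gives
\[
\big(\E[g(\Phi(X))-a]^2\big)^{1/2}\le(2/\vol S)^{1/2}\,\|\Gamma\|_{L^2(K)}.
\]
Adding the two bounds and multiplying by $(\vol S)^{1/2}$ proves Eq.~\eqref{eq:hardy}.

\emph{Step 3: smoothing.} With $Y$ as in Eq.~\eqref{eq:proposal}, let
\[
g(x)=\E h(Y),\qquad D(x)=\big(\E[h(Y)-h(x)]^2\big)^{1/2}.
\]
Then $|g-h|\le D$, and $g\in C^1(\R^d)$ because $\varphi$ is $C^1$ with compact support. Let $\zeta=\varphi'/\varphi$. Direct computation gives $\int\zeta\varphi=0$ and $\int\zeta^2\varphi=\pi^2d^2$.

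Differentiating the density $p(x,y)$ in $x_i$ gives
\[
\partial_ig(x)=-\E\big[(h(Y)-h(x))\,e^\alpha\zeta(\xi_i)\big].
\]
We may subtract $h(x)$ here because $e^\alpha\zeta(\xi_i)$ has mean zero. The variables $e^\alpha\zeta(\xi_i)$, $i\in[d]$, are orthogonal, with $L^2$ norms at most $e\pi d$. Bessel's inequality gives $|\nabla g|\le e\pi d\,D$.

For the radial derivative, note that $g(e^\epsilon x)=\E h(e^{2\alpha'}x+e^{\alpha'}\xi')$, where $\alpha'=\alpha+\epsilon/2$ and $\xi'=e^{-\epsilon/2}\xi$. The pair $(\alpha',\xi')$ has density $c\,e^{d\alpha'}\varphi(\alpha'-\epsilon/2)\prod_i\varphi(e^{\epsilon/2}\xi_i')$. Differentiating at $\epsilon=0$ gives
\[
x\cdot\nabla g(x)=\E\big[(h(Y)-h(x))\,\Xi\big],\qquad\Xi=\frac12\Big(\sum_{i=1}^d\xi_i\zeta(\xi_i)-\zeta(\alpha)\Big),
\]
where $\E\Xi=0$ because the total mass does not depend on $\epsilon$. We have $|\xi_i|\le1/d$, and the density of $\alpha$ is at most $e\varphi$. So $\Xi$ has $L^2$ norm at most $\frac12(1+\sqrt e)\pi d$, and $|x\cdot\nabla g|\le e\pi d\,D$.

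It follows that $\Gamma\lesssim d^{5/2}D$. Since $\log(2R)\lesssim\log n$, Eq.~\eqref{eq:hardy} gives
\[
\|h-a\|_{L^2(S)}\le\|D\|_{L^2(S)}+\|g-a\|_{L^2(S)}\lesssim d^{5/2}\log n\,\|D\|_{L^2(K)}.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:sample}}

Put $K=\conv S$. Every proposal from a point of $K$ is accepted. Indeed, $\xi\in\B/d\subset K/d$ and $0\in K$, so
\[
Y\in(e^{2\alpha}+e^\alpha/d)K\subset e^{3/d}K\subset E^+.
\]
Also $S\subset E^+$ and $\vol E^+=e^3\vol E$.

Let $(Y_k)$ be the walk and $P$ its kernel. Since $p$ is symmetric, $P$ is self-adjoint on $L^2(E^+)$ with Lebesgue measure. Let $O=E^+\setminus S$, and let $\tau$ be the first time $k\ge1$ with $Y_k\in S$.

\emph{Part (i).} For $k\ge1$, reversing paths gives $\int_S\mathbb P_x(\tau>k)\,dx=\int_O\mathbb P_y(\tau=k)\,dy$. Summing over $k$ gives Kac's bound
\begin{equation}\label{eq:kac}
\int_S\E_x\tau\,dx\le\vol E^+.
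\end{equation}
So $\tau<\infty$ almost surely from almost every $x\in S$. In block notation, the return kernel is $\widehat P=P_{SS}+\sum_{k\ge0}P_{SO}P_{OO}^kP_{OS}$. It is self-adjoint, so it preserves $\pi_S$. Each of the at most $r+1$ returns in $\textsc{Sample}(X)$ thus starts from $\pi_S$, and Eq.~\eqref{eq:kac} proves (i).

\emph{Part (ii).} Let $h$ be a bounded Borel function on $S$. Extend it to $O$ by $h(y)=\E_y[h(Y_\tau);\tau<\infty]$, and by zero outside $E^+$. Then $Ph=h$ on $O$ and $Ph=\widehat Ph$ on $S$. Therefore
\[
\langle h,h-\widehat Ph\rangle_{L^2(S)}=\langle h,h-Ph\rangle_{L^2(E^+)}\ge\frac12\int_K\int_{\R^d}p(x,y)(h(y)-h(x))^2\,dy\,dx .
\]
The inequality uses that proposals from $K$ are accepted. By Proposition~\ref{prop:poincare}, $\widehat P$ has spectral gap at least some $\gamma\in(0,1]$ with $1/\gamma\lesssim d^5\log^2n$. So $(\mathrm{Id}+\widehat P)/2$ contracts mean-zero functions in $L^2(\pi_S)$ by the factor $1-\gamma/2$.

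The kernel of \textsc{Sample} is $\widehat P\,((\mathrm{Id}+\widehat P)/2)^r$. From $x\in S$, the step at time $\tau$ is always an accepted proposal. For a Borel set $A\subset S$ this gives
\[
\widehat P(x,A)\le\sum_{k\ge1}\mathbb P_x(\tau\ge k)\,d^d\vol A=d^d\,\E_x\tau\,\vol A .
\]
So $\widehat P(x,\cdot)$ has density at most $H(x)=d^d\vol(S)\,\E_x\tau$ with respect to $\pi_S$. It follows that $\beta(x)\le e^{-\gamma r/2}\sqrt{H(x)}$.

By Eq.~\eqref{eq:kac} and $\vol S\le2(2\rho)^d$, we have $\E H(X)\le d^d\vol E^+\le2e^3n(2\rho d)^d$. The logarithm of this bound is $\lesssim d\log n$. Jensen's inequality and the choice of $r$ now give $\E\beta(X)\le n^{-2}$. \qed

\section{Proofs for Section~\ref{sec:median}}

\subsection{Proof of Theorem~\ref{thm:algo}}

The operation counts follow from the description of the algorithm. For the success probability, we first analyze an \emph{ideal run}, which has no step limit and in which the draws are independent and exactly uniform on the current set.

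\emph{Step 1: the ideal run.} Let $u_1<u_2<\cdots$ be the medians, and put $u_0=-\infty$ and $V^+(u_0)=1$. Call $u_i$ good if
\begin{equation}\label{eq:good}
V(u_i)\ge\tfrac14V^+(u_{i-1})\qquad\text{and}\qquad V^+(u_i)\le\tfrac34V^+(u_{i-1}).
\end{equation}
If the first inequality fails, then at least half of the $\ell$ draws lie in $\{z\in S:\pi_S(F\ge F(z))<1/4\}$. This set has $\pi_S$-measure at most $1/4$. The second inequality is handled in the same way with $F\le F(z)$. By Hoeffding's inequality, $u_i$ is bad with probability at most $2e^{-\ell/8}\le n^{-2}$. By Proposition~\ref{prop:coord}, each new coordinate system fails to be adapted with probability at most $n^{-2}$.

Stop the ideal run at the first median that is bad or at least $v^*$, or at the first coordinate system that is not adapted. A median of at least $v^*$ is a success.

Let $u_i$ be a median at which the run does not stop, and put $x_i=V(u_i-\eta)/V^+(u_i)$. Then $V(v^*)\le V^+(u_i)\le3/4$. Choose $k$ with $2^{-k-1}\le V^+(u_i)<2^{-k}$. Then $0\le k\le m$ and $v_k\le u_i$, so $x_i\le2w_k$. By Eq.~\eqref{eq:good}, each $k$ arises for at most three indices $i$. With $x_0=1$, we conclude that on every path
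\begin{equation}\label{eq:sum}
1\le x_i\le2\C\le n,\qquad\sum_ix_i\le7\C.
\end{equation}
In particular, the run uses $\lesssim\C$ medians and coordinate systems. It stops without success with probability $\lesssim\C/n^2$.

\emph{Step 2: attaching the walk.} A \emph{phase} is a period in which $S$ stays fixed. Condition on $S$, $E$, and the coordinates at the start of a phase. Theorem~\ref{thm:sample} applies, by $\eta$-quasiconcavity and Eq.~\eqref{eq:sum}. The starting point $X_0$ has law $\pi_S$, because it was not used to choose the level or the coordinates, or to decide whether to stop.

Let $X_1,X_2,\dots$ be the ideal draws of the phase, and let $\nu$ be the number that are used. For each $j\le\nu$, run $\textsc{Sample}(X_{j-1})$. Couple it with $X_j$ so that, given the past, its output differs from $X_j$ with probability $\beta(X_{j-1})$. The concatenated walks reproduce Algorithm~\ref{algo} until the first disagreement or the step limit.

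Call $j$ is made only if $\nu\ge j-1$. This event depends only on $X_1,\dots,X_{j-2}$, so it is independent of $X_{j-1}$. Sum over $j$ and apply Theorem~\ref{thm:sample}. The probability of a disagreement in the phase is at most $(1+\E\nu)n^{-2}$, and the expected number of steps is $\lesssim r(1+\E\nu)\vol E/\vol S$.

\emph{Step 3: total cost.} There are two kinds of phases.
\begin{itemize}
\item If $S=\{F>u_i\}$, which includes $S=\Z$ for $i=0$, then $\vol E/\vol S=x_i$. By Eq.~\eqref{eq:good}, $\E\nu\le\ell+4(\ell+1)$.
\item If $S=\{F\ge u_i\}$, then $\vol E/\vol S=V(u_i-\eta)/V(u_i)$ and $\E\nu\le(\ell+1)V(u_i)/V^+(u_i)$.
\end{itemize}
In both cases $(1+\E\nu)\vol E/\vol S\lesssim\ell x_i$. By Eq.~\eqref{eq:sum}, the total probability of a disagreement is $\lesssim\ell\C/n^2$. The expected total number of steps is $\lesssim r\ell\C\lesssim d^7\C\log^4n$. For $c_3$ large, Markov's inequality shows that the step limit is exceeded with probability at most $1/8$, and the other failure probabilities sum to at most $1/8$. \qed

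\subsection{Proof of Corollary~\ref{cor:latent}}

First let the answers be a fixed function $F$, with profile $V$. It is $2\delta$-quasiconcave, and $V(v^*-\delta)\ge V_f(v^*)$. So its search index for the target $v^*-\delta$ has at most $\Lambda$ terms.

For $k\in[m]$ we have $v_k<v^*-\delta$. Put $v=\min\{v^*,v_k+2\delta\}$, so that $v-\delta>v_k$. Then
\[
V_f(v)\le V(v-\delta)<2^{-k},\qquad V(v_k-2\delta)\le V_f(v_k-3\delta)\le V_f(v-5\delta).
\]
Hence $w_k\le W$ and $\C\le W\Lambda$, and Theorem~\ref{thm:algo} applies.

For random answers we use a grid, as in \citet{belloni2015}, and let its mesh tend to zero. Write the answer at $z$ as $H(z,\omega)$, where $\omega$ is a fresh uniform variable and $H$ is Borel with $|H(z,\omega)-f(z)|\le\delta$. Attach an independent $\omega$ to each grid cell, and let $F(z)=H(z,\omega_{\mathrm{cell}(z)})$. Given these variables, $F$ is a fixed function, so the success probability is at least $3/4$.

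The run against $F$ can be coupled with the run against fresh answers until two queries fall in the same cell. The latter run queries at most $n$ points, all distinct. So the probability of this event tends to zero with the mesh. \qed

\section{Proofs for Section~\ref{sec:online}}

\subsection{Proof of Theorem~\ref{thm:regret}(i)}

We may assume $n\ge2d^7M^5$, since otherwise the bound follows from $\mathrm{Reg}_n\le n$. Put $\theta=1/(2M)$ and $\delta=\theta/100$.

\emph{Step 1: volume growth.} For all $g>0$,
\begin{equation}\label{eq:growth}
V(f^*-(1+\theta)g)\le2M^2\,V(f^*-g).
\end{equation}
To see this, let $v=\max\{0,f^*-(1+\theta)g\}$. Given $f(X)\ge v$, the ratio $(f(X)-v)/(f^*-v)$ lies in $[0,1]$ and has second moment at least $M^{-2}$. It is therefore at least $\theta$ with probability at least $M^{-2}-\theta^2\ge1/(2M^2)$. On this event $f^*-f(X)\le(1-\theta)(1+\theta)g\le g$, which proves Eq.~\eqref{eq:growth}. Iterating gives $\log(1/V(f^*-g))=\widetilde O(M)$ for $g\ge1/(8n)$.

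\emph{Step 2: one epoch.} Suppose we know $b$ and $\epsilon\in[1/n,1]$ with $b\le f^*\le b+\epsilon$. Put $B=b+2\epsilon$, so that $B-f^*\in[\epsilon,2\epsilon]$. Define
\[
h=-\log(B-f),\qquad h^*=-\log(B-f^*+\epsilon/8).
\]
The function $h$ is bounded and quasiconcave. For $v\le h^*$ we have $\{h\ge v\}=\{f\ge f^*-g\}$, where $g=e^{-v}-(B-f^*)\ge\epsilon/8$. Thus $e^{-v}\le17g$. Lowering $v$ by $5\delta$ increases $g$ by $e^{-v}(e^{5\delta}-1)\le\theta g$. By Step 1, Corollary~\ref{cor:latent} applies to $h$ and $h^*$ with $W\le2M^2$ and $\Lambda=\widetilde O(M)$.

Run Algorithm~\ref{algo} independently $O(\log n)$ times. This uses $J=\widetilde O(d^7M^3)$ evaluations of $h$ with accuracy $\delta$. With probability at least $1-n^{-2}$, the best observed value $y$, at a point $z$, satisfies $y\ge h^*-\delta$. Put $b'=B-e^{\delta-y}$. Then $b'\le f(z)\le f^*$, and
\[
f^*-b'\le(e^{2\delta}-1)(B-f^*)+e^{2\delta}\epsilon/8\le\epsilon/2 .
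\]
The next epoch starts from $(b',\epsilon/2)$.

\emph{Step 3: one evaluation of $h$.} To evaluate $h(z)$, we play $z$ repeatedly and estimate $s=B-f(z)\in[\epsilon,3]$. Let $\hat s_j$ be $B$ minus the average of the first $j$ observations. Let $r_j=\sqrt{2L/j}$, where $L$ is a large constant times $\log n$. We stop at the first $j$ with $r_j\le\delta\hat s_j/4$ and report $-\log\hat s_j$. If this has not happened after $\lceil50L/(\delta\epsilon)^2\rceil$ plays, we stop and report $0$.

This cap is polynomial in $n$. So with probability at least $1-n^{-4}$, we have $|\hat s_j-s|\le r_j$ for every $j$ up to the cap. On this event the report is within $\delta$ of $h(z)$. We also stop as soon as $r_j\le\delta s/5$, hence after $\lesssim L/(\delta s)^2$ plays. Each play has regret at most $s$, so the evaluation has regret $\lesssim L/(\delta^2s)\lesssim LM^2/\epsilon$, wherever $z$ lies.

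Formally, Corollary~\ref{cor:latent} is applied to the reports clipped to $[h(z)-\delta,h(z)+\delta]$. They equal the actual reports on the event above.

\emph{Step 4: summing.} Let $\bar\epsilon=M\sqrt{J/n}$. If $\bar\epsilon\ge1$, then $\mathrm{Reg}_n\le n\le M\sqrt{Jn}$. Otherwise $J\le n$. Start from $(b,\epsilon)=(0,1)$, run epochs while $\epsilon>\bar\epsilon$, and then play the last point found. Stopping at the horizon can only reduce the regret.

The probability that some epoch or evaluation fails is $\lesssim n^{-2}\log n$, which contributes $O(1)$ to the regret. If none fails, the regret is
\[
\lesssim JLM^2/\bar\epsilon+n\bar\epsilon\lesssim LM\sqrt{Jn}=\widetilde O(d^{7/2}M^{5/2}\sqrt n).\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:regret}(ii)}

Choose $v\in[0,f^*)$ with $g/\sqrt I>M$, where $g=f^*-v$ and $I=I(v)$. Put $a=V(v)$, and let $\omega$ be uniform on $[0,a]$. Define nested intervals of length $s$ by
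\[
J_\omega(s)=[\omega(1-s/a),\ \omega(1-s/a)+s]\quad(s\le a),\qquad J_\omega(s)=[0,s]\quad(s\ge a).
\]
With $t$ as in Appendix~\ref{app:lower} and $q(0)=f^*$, let $f_\omega(z)=q(\min\{s:t(z)\in J_\omega(s)\})$. For $u\le f^*$, the set $\{f_\omega\ge u\}$ equals $t^{-1}(J_\omega(V(u)))$. So $f_\omega$ is quasiconcave with profile $V$ and supremum $f^*$.

For $s\le a/2$, a fixed point belongs to $J_\omega(s)$ with probability at most $(s/a)/(1-s/a)\le2s/a$. The last bound is trivial for $s>a/2$. Hence
\begin{equation}\label{eq:hide}
\mathbb P_\omega(f_\omega(z)\ge u)\le2V(u)/a\qquad\text{for all }z\in\Z\text{ and }u\ge v.
\end{equation}

Let $\bar f=v$ on $\{t\le a\}$ and $\bar f=q\circ t$ elsewhere. Then $f_\omega\ge\bar f$ on $\{t\le a\}$, and $f_\omega=\bar f$ elsewhere. Integrating Eq.~\eqref{eq:hide} gives $\E_\omega(f_\omega(z)-\bar f(z))^2\le2I$ for every $z$.

Take $n=\lfloor1/(8I)\rfloor$. Since $I\le1/36$, we have $n\ge1/(16I)$. By the chain rule, the Kullback--Leibler divergence of the history under $\bar f$ from the history under $f_\omega$ is at most $nI$ on average over $\omega$. By Pinsker's inequality, the average total variation distance is at most $\sqrt{nI/2}\le1/4$.

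Consider the fraction of rounds with $f_\omega(z_i)\ge v+g/2$. Under $\bar f$ the actions do not depend on $\omega$. By Eq.~\eqref{eq:hide} and Markov's inequality, the mean of this fraction is then at most $2V(v+g/2)/a\le8I/g^2\le1/4$. Under $f_\omega$, its mean is therefore at most $1/2$ on average over $\omega$. So for some $\omega$,
\[
\mathrm{Reg}_n\ge\frac n2\cdot\frac g2\ge\frac{g\sqrt n}{16\sqrt I}\ge\frac{M\sqrt n}{16}.\tag*{\qed}
\]

\end{document}
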